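# Learning incoherent Bayesian networks is as hard as learning arbitrary ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barik and Honorio proposed to recover the skeleton of a discrete Bayesian network by regression, assuming a positive definite Hessian, mutual incoherence and a minimum regression weight. We prove that these assumptions do not make the problem easier for any algorithm. Every binary network of degree $d$ can be converted, sample by sample and without knowledge of its graph, into a network of degree $5d+O(1)$ that satisfies all three. The two recovery problems have the same minimax error at every sample size. Recovery under the assumptions therefore needs $2^{\Omega(d)}\log n$ samples and $n^{\Omega(d)}$ statistical queries, even with a known causal order and table entries in $[0.1,0.9]$. We also locate the point at which hardness begins. For a ratio $\kappa$ that measures the misspecification of the regression, a greedy algorithm is efficient when $\kappa\le 1-\eta$, while the converted networks have $\kappa\le 1+\eta$, for any fixed $\eta>0$.

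## 1 Introduction

**Motivation.** A convenient way to learn a graphical model is to regress each variable on the others and read off its neighbors from the nonzero coefficients. When the regression model is correct, three standard conditions justify this: an eigenvalue bound, mutual incoherence and a lower bound on the coefficients [16, 19]. We ask what these conditions are worth for Bayesian networks with arbitrary tables, where the regression model is only a surrogate.

**Definition 1.** A *Bayesian network* consists of a directed acyclic graph (DAG) on $[n]$, with parent sets $\pi_r$, and a table $\mathbb P(X_r\mid X_{\pi_r})$ for each node. Its law is the product of the tables. Its *skeleton* is the underlying undirected graph, and its *degree* is the maximum degree of the skeleton.

**Related work.** Our starting point is the paper of Barik and Honorio [1]. It states that, under the three conditions, group-regularized least squares recovers the skeleton in polynomial time from $O(d^3\log n)$ samples. That statement needs a correction, which we describe in Section 3.1. Linear regression is known to work for some discrete undirected models, such as trees [11, 14]. Bento and Montanari [2] showed that regularized logistic regression can fail where incoherence fails. Our lower bounds concern all estimators, on models where incoherence holds.

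**Known hard instances.** Unrestricted structure learning is NP-hard in the large-sample limit [6] and is subject to information-theoretic lower bounds [7]. For Markov random fields, noisy parities give $n^{\Omega(d)}$ lower bounds for statistical algorithms [4], and conditionally for all algorithms [9]. The variables of a parity instance are pairwise independent, so the minimum weight condition excludes it. Recently, Liu and Chen [10] constructed faithful networks with different skeletons and equal low-order marginals. Their path and triangle example also has an edge of weight zero. To our knowledge, no superpolynomial lower bound was known under all three conditions.

**Contributions.**

1. We embed the unrestricted skeleton recovery problem in the class defined by the three conditions, with no change in sample size (Theorem 1). Every lower bound for a family of binary networks transfers to this class.
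2. We deduce that neither the sample size nor the statistical query complexity can be polynomial, even when the order is known and no edge is negligible (Corollary 1).
3. We show that adding the condition $\kappa<1$ restores efficient recovery (Theorem 2). The constant $1$ cannot be raised, whatever the incoherence parameter (Theorem 3).

The embedding uses two classical tools. One is sharing a bit as a product of signs, as in private circuits [8]. The other is error correction by recursive majority [15, 18], which was studied on bounded-degree DAGs in [12]. Theorem 2 adapts the standard analysis of orthogonal matching pursuit [5, 17, 20], and we include it to show that the lower bounds are sharp.

## 2 Preliminaries

As in [1], a variable $X_i$ with $\rho_i+1$ values is encoded as a vector $\mathcal E(X_i)\in\{-1,0,1\}^{\rho_i}$, and $\bar\rho=\max_i\rho_i$. The second moment matrix $H$ has blocks $H_{ij}=\mathbb E[\mathcal E(X_i)\mathcal E(X_j)^\top]$. We index submatrices by sets of nodes. The set of parents and children of $r$ is $S_r$. Estimators may be randomized and receive $N$ independent samples.

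A *binary* network has variables in $\{-1,1\}$, each encoded by its own value. The *strength* of its edge $i\to r$ is the largest change in $\mathbb E[X_r\mid X_{\pi_r}]$ that a flip of $X_i$ alone can cause.

A network is *faithful* if its only conditional independences are those implied by its DAG. We use Meek's theorem [13]: for a fixed DAG and finite alphabets, the tables that give an unfaithful law form a set of Lebesgue measure zero.

## 3 Problem Description

Consider a network with at least one edge. For a node $r$, write $S=S_r$, and let $j$ range over its non-neighbors. Put
$$W=H_{SS}^{-1}H_{Sr},\qquad Q_j=H_{jS}H_{SS}^{-1}.$$
The matrix $W$ has one block $W_i$ for each $i\in S$. The three conditions of [1] are lower bounds on
$$C=\min_r\Lambda_{\min}(H_{SS}),\qquad \alpha=1-\max_{r,j}\|\operatorname{vec}Q_j\|_1,\qquad w=\min_r\min_{i\in S}\|W_i\|_F .$$
When these are positive, we define the *leak* $b$ and the ratio $\kappa$ by
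$$b=\max_{r,j}\|H_{jr}-H_{jS}W\|_F,\qquad \kappa=\frac{b}{\alpha Cw}.$$
Isolated nodes enter only the definition of $b$, and an empty maximum is zero. The leak is the largest correlation between a regression residual and a non-neighbor. It vanishes for a correctly specified linear model.

### 3.1 The Guarantee of Barik and Honorio

As printed, Theorem 1 of [1] allows the regularization parameter $\hat\lambda=N^{-1/4}$ for large $N$. In this form it is false. Let $X_1,X_2$ be independent fair signs and let $\mathbb E[X_3\mid X_1,X_2]=(X_1+X_2)/4$. Then $C=1$, $\alpha=3/4$ and $w=1/4$. The estimate at node 1 converges to the least squares solution, which gives the non-neighbor $X_2$ the coefficient $-1/15$.

The proof of their Lemma 7 needs $\hat\lambda>4\mu\sqrt{\rho_r\bar\rho}/\alpha$ for every $N$, where $\mu$ bounds the mean absolute value of each residual coordinate. Their experiments also use a constant floor for $\hat\lambda$. With a common $\hat\lambda$ above the required floor we have $b<\alpha\hat\lambda/4$, and their minimum weight condition gives $w>16\hat\lambda/C$. The corrected hypotheses thus imply $\kappa<1/64$.

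This leaves two questions. Can another method succeed under the three conditions alone? If not, how large can $\kappa$ be?

## 4 Construction

We hide each variable in the product of five signs, which conceals its dependence on the other variables from second moments. We then bias these signs slightly toward one global fair sign. This gives edges and non-edges almost the same positive correlation, so every edge has a positive weight, wherever it lies. The difficulty is to distribute the global sign in a fully observed network with bounded degree and noisy tables.

Fix $\eta\in(0,1)$, $n\ge2$ and $d\ge1$. Let $\delta=\eta/30$, let $M$ be the least odd integer with $M\ge23\ln(1/\delta)$, and set
$$J=\lceil M^{1/\eta}\rceil,\qquad D=5(d+MJ+2),\qquad \tau=\frac{\delta}{5M\lceil\sqrt D\rceil}.$$
Then $\tau^2=\Theta_\eta(1/d)$, and
$$5M\tau\le\delta,\qquad 8D\tau^2\le\delta. \tag{1}$$

### 4.1 Broadcast Network

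A *noisy copy* of a sign is that sign flipped independently with probability $1/5$. Let $t=\lceil\log_Jn\rceil$. The broadcast network has two kinds of nodes.

- **Copy nodes** $Y_{a,j}$ are indexed by words $a\in[M]^\ell$ and $j\in[J]^\ell$, for $0\le\ell\le t$. The root $\sigma=Y_{\emptyset,\emptyset}$ is a fair sign. For letters $a'$ and $j'$, the node $Y_{aa',jj'}$ is a noisy copy of $Y_{a,j}$.
- **Vote nodes** $R_{a,j}$ are indexed by $a\in[M]^\ell$ with $1\le\ell<t$, and $j\in[J]^t$. For $|a|=t$, let $R_{a,j}$ denote the copy node $Y_{a,j}$. For $|a|<t$, let $\operatorname{Maj}_{a,j}$ be the majority of the $M$ nodes $R_{aa',j}$. The vote node $R_{a,j}$ is a noisy copy of $\operatorname{Maj}_{a,j}$.

Give each $v\in[n]$ its own word $j(v)\in[J]^t$. The $M$ nodes $R_{a',j(v)}$, $a'\in[M]$, are the *taps* of $v$. Their majority is denoted by $\sigma_v$.

**Lemma 1.** *The broadcast network has at most $3(Jn)^{1+\eta}$ nodes. Each has at most $M$ parents and degree at most $MJ+1$, even after every tap of $v$ is joined to $v$. For every $v$, $\mathbb E\sigma_v=0$ and $\mathbb P(\sigma_v\ne\sigma)\le\delta$.*

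(Proof in Appendix A.)

### 4.2 Lifted Network

Let $\mathcal B$ be any binary network on $[n]$ with DAG $G$ and degree at most $d$. Place an independent broadcast network beside it, and write $U_v$ for the value of a node $v$ of either network. Let $G^+$ consist of both DAGs, together with an edge from each tap of $v$ to $v$. The *public parents* of a node are its parents in $G^+$ that belong to the broadcast network. They do not depend on $\mathcal B$.

Replace each node $v$ of $G^+$ by a *block* $Z_v\in\{-1,1\}^5$, whose coordinates we call *shares*. Let $\Pi_v$ be the set of shares of the public parents of $v$, so that $|\Pi_v|\le5M$. Define
$$g_v=\begin{cases}\tau\sigma_v(1+\delta U_v),&v\in[n],\\0,&v\text{ a broadcast node,}\end{cases}\qquad h_v=g_v+\tau^2\sum_{x\in\Pi_v}Z_x .$$
Write $\chi(z)=z_1z_2z_3z_4z_5$. Given $U$, draw the broadcast blocks in a topological order and then the blocks $1,\dots,n$, according to
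$$\mathbb P(Z_v=z\mid U,\text{earlier blocks})=\frac{\mathbf 1[\chi(z)=U_v]}{16}\,\bigl(1+f_v(z)\bigr), \tag{2}$$
where
$$f_v(z)=h_v\sum_{a}z_a+2\tau^2\sum_{a<a'}z_az_{a'}.$$

The DAG $\tilde G$ on the shares has an edge $(v,a)\to(v,a')$ whenever $a<a'$. It also has all 25 edges from block $u$ to block $v$ whenever $u\to v$ in $G^+$. The *lift* $\tilde{\mathcal B}$ is the law of $Z$ together with $\tilde G$. It has no hidden variables, since $U_v=\chi(Z_v)$.

**Lemma 2.** *The lift is a Bayesian network of degree at most $D$. Suppose that the table entries of $\mathcal B$ are at least $p\in(0,1/5]$ and that its edge strengths are at least $\epsilon\in(0,1]$. Then the table entries of the lift are at least $p/2$, and its edge strengths are at least $p\epsilon\tau^2/20$.*

(Proof in Appendix B.)

## 5 Main Result

### 5.1 Second Moments of the Lift

**Lemma 3.** *Every share has mean zero. Distinct shares $x,y$ in the same block have $H_{xy}=2\tau^2$. Shares in different blocks have $|H_{xy}|\le(1+4\delta)\tau^2$, and if they are adjacent in $\tilde G$, then $H_{xy}\ge(1-7\delta)\tau^2$.*

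(Proof in Appendix C.)

Since the means are zero, centering the data or adding an intercept does not affect the results about lifts.

### 5.2 Statement of Main Theorem

**Theorem 1.** *For every $\eta\in(0,1)$ there are constants $K,c>0$ such that the following holds for every binary network $\mathcal B$ with $n\ge2$ nodes and degree at most $d$, where $d\ge1$.*

1. *The lift has at most $Kn^{1+\eta}$ nodes and degree at most $5d+K$.*
2. *The lift satisfies*
$$C\ge1-\eta,\qquad\alpha\ge1-\eta,\qquad w\ge c/d,\qquad\kappa\le1+\eta .$$
3. *A sample of either network can be turned into a sample of the other in $O_\eta(n^{1+\eta})$ operations. The skeleton of either network can be read off from that of the other. These maps depend only on $n$, $d$ and $\eta$.*
4. *For every family $\mathcal F$ of such networks and every $N$, the minimax probability of returning a wrong skeleton is the same for $\mathcal F$ and for its family of lifts.*

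(Proof in Appendix D.)

On the other side of $\kappa=1$ the problem is easy, for any alphabets. For a node $r$ and a set $T$, define
$$L_j(T)=H_{jr}-H_{jT}H_{TT}^{-1}H_{Tr},$$
and let $\hat L_j(T)$ be the same expression in the empirical moments. Given a threshold $\lambda$, the greedy algorithm starts from $T=\emptyset$. It repeatedly adds the node $j\notin T\cup\{r\}$ with the largest *score* $\|\hat L_j(T)\|_F$, as long as that score exceeds $\lambda$ and $|T|<d$.

**Theorem 2.** *Consider a network of degree at most $d$ with $C,\alpha,w>0$ and $b\le\alpha Cw-\Delta$, where $\Delta\in(0,1]$. If*
$$N\ge\frac{800\,\bar\rho^4d^2}{C^2\Delta^2}\,\ln\frac{2n^2\bar\rho^2}{\zeta},$$
*then with probability at least $1-\zeta$ the greedy algorithm with $\lambda=Cw-\Delta/2$ returns $S_r$ for every $r$. It runs in polynomial time. The statement also holds with $C,\alpha,w$ replaced throughout by positive lower bounds.*

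(Proof in Appendix E.)

This covers the corrected hypotheses of Section 3.1. We have not optimized the sample bound.

**Discussion of the construction.** Some global correlation, such as that provided by $\sigma$, is unavoidable. Appendix E shows that for every $T\subsetneq S_r$, some missing neighbor has population score at least $Cw$. In a binary network, the vector $(L_j(T))_j$ equals $Hv$ for a vector $v$ with $v^\top Hv\le1$. So at most $\Lambda_{\max}(H)/(Cw)^2$ nodes reach that score. Branching over them gives a list of at most $(1+\Lambda_{\max}(H)/(Cw)^2)^d$ sets, one of which is $S_r$. For fixed $Cw$, second moments can therefore leave $n^{\Omega(d)}$ neighborhoods possible only if $\Lambda_{\max}(H)=n^{\Omega(1)}$.

### 5.3 Illustrative Example

Lifts have $\alpha$ and $C$ close to one. A small example shows that both factors in the threshold $\alpha Cw$ are needed.

Fix $\gamma\in(0,1)$ and a small $p>0$. Let $A_1,A_2$ be dummy-encoded, with values in $\{0,1\}$, $\mathbb EA_i=p$ and $\mathbb EA_1A_2=\gamma p$. Let $(B_1,B_2)$ be an independent copy of this pair. Take the edges $A_1\to A_2$ and $B_1\to B_2$, and add one of the two matchings
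$$\{A_1\to B_1,\ A_2\to B_2\}\qquad\text{or}\qquad\{A_1\to B_2,\ A_2\to B_1\}. \tag{3}$$
The law factorizes over both DAGs.

By symmetry it suffices to examine $A_1$ under the first matching, where $S=\{A_2,B_1\}$:
$$H_{SS}=p\begin{pmatrix}1&p\\p&1\end{pmatrix},\qquad W^\top=\frac{(\gamma-p^2,\ p(1-\gamma))}{1-p^2},\qquad Q_{B_2}=\frac{(p(1-\gamma),\ \gamma-p^2)}{1-p^2}.$$
For small $p$ this gives
$$C=p(1-p),\quad \alpha=\frac{1-\gamma}{1+p},\quad w=\frac{p(1-\gamma)}{1-p^2},\quad b=p(1-\gamma)w,\quad\kappa=\frac{1+p}{1-p}.$$
One law thus admits two skeletons, with $\kappa\to1$ and $\alpha\to1-\gamma$ as $p\to0$. Appendix F gives a mean-zero example with $C\to1$ and derives the following statement.

**Theorem 3.** *Let $\alpha_0\in(0,1)$, $C_0\in\{0,1\}$ and $\eta>0$. There is $c>0$ such that for every $N$ there are two faithful networks on at most eight nodes, both satisfying*
$$|\alpha-\alpha_0|\le\eta,\qquad |C-C_0|\le\eta,\qquad \alpha Cw\ge c,\qquad\kappa\le1+\eta,$$
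*for which every estimator using $N$ samples returns a wrong skeleton with probability at least $1/2-\eta$ on one of the two.*

### 5.4 Sample and Time Complexity

Theorem 3 uses edges of vanishing strength. Theorem 1 gives lower bounds that do not need such edges. A *statistical query* of tolerance $\theta$ names a function of one sample with values in $[-1,1]$, and receives its mean up to an adversarial error of at most $\theta$.

**Corollary 1.** *Fix $\eta\in(0,1)$ and let $2\le d<n$. There are two families of networks that satisfy statements 1 and 2 of Theorem 1. In both, the causal order is known, all table entries lie in $[0.1,0.9]$, and all edge strengths are $\Omega_\eta(1/d)$.*

1. *In the first family, recovery with probability at least $1/2$ requires*
$$N\ge5^{d+1}\Bigl(\tfrac12\ln\tbinom{n-1}{d}-\ln2\Bigr).$$
2. *In the second family, $O(d\log n)$ samples suffice. However, recovery with probability at least $1/2$ from statistical queries of tolerance $\theta$ requires at least*
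$$\theta^2\Bigl(\tfrac12\tbinom{n-1}{d}-1\Bigr)$$
*queries. Moreover, any algorithm for this family learns $d$-sparse parities with noise rate $1/5$, using the same number of samples and polynomial overhead.*

*Both displayed bounds also hold for families of faithful networks.*

(Proof in Appendix G.)

Let $\tilde n$ and $\tilde d$ be the size and degree of these networks. For large $n$ and $d\le\sqrt n$, the two bounds are $2^{\Omega(\tilde d)}\log\tilde n$ and $\theta^2\tilde n^{\Omega(\tilde d)}$, although $1/C$, $1/\alpha$ and $1/w$ are all $O(\tilde d)$.

## 6 Concluding Remarks

With arbitrary tables, the three regression conditions define a class that contains a copy of the whole skeleton recovery problem. The guarantee of [1] can be extended, by a different algorithm, to all $\kappa<1$. No method extends it to $\kappa\le1+\eta$.

Three questions remain open. We do not settle the critical value $\kappa=1$. Our examples attain the threshold for every $\alpha$ as $C$ approaches zero or one, but not at a prescribed intermediate $C$. Finally, the lifts have weights of order $1/d$, and we do not know whether the full equivalence persists for much larger weights.

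## Appendix A Proof of Lemma 1

There are at most $2(MJ)^t$ copy nodes and at most $(MJ)^t$ vote nodes. Since $M\le J^\eta$ and $J^t\le Jn$, we have $(MJ)^t\le(Jn)^{1+\eta}$. A copy node has at most one parent and at most $MJ$ children. A vote node has $M$ parents and at most one child. Negating all nodes preserves the law, so $\mathbb E\sigma_v=0$.

Fix $j\in[J]^t$. For $|a|=\ell<t$, put $A_a=\operatorname{Maj}_{a,j}\,Y_{a,j_1\cdots j_\ell}$. We prove two claims by downward induction on $\ell$:

- $A_a$ is a function of the noise at nodes whose first index strictly extends $a$.
- $\mathbb P(A_a=-1)\le\delta$.

The variable $A_a$ is the majority of the $M$ signs $R_{aa',j}Y_{a,j_1\cdots j_\ell}$. If $\ell=t-1$, each of these is a single noise sign. Otherwise each is a product of three independent signs: the noise at $Y_{aa',j_1\cdots j_{\ell+1}}$, the variable $A_{aa'}$, and the noise at $R_{aa',j}$. This proves the first claim.

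Different letters $a'$ involve disjoint sets of noise signs. The $M$ signs are therefore independent, and each has mean at least $(3/5)^2(1-2\delta)>0.3$. Hoeffding's inequality gives $\mathbb P(A_a=-1)\le e^{-0.045M}\le\delta$. Finally, for $j=j(v)$ we have $A_\emptyset=\sigma_v\sigma$. ∎

## Appendix B Proof of Lemma 2

**The block law.** By (1), $|h_v|\le(1+2\delta)\tau\le1.1\tau$, and so $|f_v|\le5.5\tau+20\tau^2\le\delta$. On each 16-point set $\{\chi(z)=u\}$, every multilinear monomial of degree one to four has average zero. The monomials of degree at most two are therefore orthonormal there. Hence (2) is a probability distribution, and under it
$$\mathbb E Z_{v,a}=h_v,\qquad \mathbb E Z_{v,a}Z_{v,a'}=2\tau^2\quad(a\ne a'). \tag{4}$$

**Factorization.** Let $\pi_v$ denote the parents of $v$ in its own network. Since $U$ is a function of $Z$, the law of $Z$ is $\prod_vq_v$, where
$$q_v(z_v)=\tfrac1{16}\,\mathbb P\bigl(U_v=\chi(z_v)\mid U_u=\chi(z_u),\ u\in\pi_v\bigr)\,\bigl(1+f_v(z_v)\bigr).$$
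Inside $f_v$ we substitute $\chi(z_u)$ for each $U_u$, including $U_v$. The factor $q_v$ involves only block $v$ and its parent blocks in $G^+$. Summing over the two values of $\chi(z_v)$ separately shows that it sums to one. The chain rule within each block now gives a factorization over $\tilde G$. The degree is at most $5\max(d+M,MJ+1)+4\le D$.

**Table entries.** With $f_v$ replaced by zero, the first four shares would be independent fair signs. The conditional probabilities of the fifth would be table entries of $U_v$. Restoring $f_v$ multiplies each conditional probability by at least $(1-\delta)/(1+\delta)>1/2$.

**Edges within a block.** Fix the parent blocks. The law $q_v$ is exchangeable. By (4), its pair moments are $2\tau^2$ and its means equal
$$\bar h=\tau\sigma_v\bigl(1+\delta\,\mathbb E[U_v\mid U_{\pi_v}]\bigr)+\tau^2\sum_{x\in\Pi_v}Z_x,$$
where the first term is absent for a broadcast node.

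For $a\ge2$, let $\phi$ be the conditional mean of share $a$ given the earlier shares. Then
$$\tfrac12(\max\phi-\min\phi)\ge\operatorname{Cov}(Z_{v,1},\phi)=2\tau^2-\bar h^2\ge\tau^2/2 .$$
The function $\phi$ has at most four arguments, so some single flip changes it by at least $\tau^2/4$. Because $\phi$ is symmetric, each argument admits such a flip.

**Edges between blocks.** Consider an edge $x\to(v,a)$ of strength $\theta$. There are two assignments to the parent blocks that differ only at $x$ and satisfy $|\bar h-\bar h'|\ge\epsilon\tau^2$:

- If $x\in\Pi_v$, the change is $2\tau^2$. When $v\in[n]$, we make the other taps agree so that $\sigma_v$ stays fixed.
- Otherwise, flipping $x$ flips a parent of $v$ in $G$. For a suitable assignment the change is at least $\delta\tau\epsilon\ge\epsilon\tau^2$.

Let $q$ and $q'$ be the two resulting laws of the first $a$ shares, and let $\ell=\ln(q/q')$. The conditional probabilities of share $a$ under these laws are at least $p/2$ and differ by at most $\theta/2$. Their logarithms thus differ by at most $\theta/p$, and flipping the last argument changes $\ell$ by at most $2\theta/p$. By exchangeability the same holds for every argument.

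Since $q$ and $q'$ both sum to one, $\min\ell\le0\le\max\ell$. Hence $|\ell|\le10\theta/p$ everywhere, and
$$\epsilon\tau^2\le\sum|q-q'|\le\sum(q+q')|\ell|\le20\theta/p. \qquad ∎$$

## Appendix C Proof of Lemma 3

Condition on $U$. By (4) and induction, every broadcast share has conditional mean zero. All shares in $\Pi_v$ are broadcast shares, so $\mathbb E[Z_{v,a}\mid U]=g_v$ for every $v$. The broadcast network is independent of $\mathcal B$ and $\mathbb E\sigma_v=0$, so $\mathbb Eg_v=0$. The claim for shares in one block follows from (4).

Let $\Gamma$ be the covariance matrix of the shares given $U$. Let $x$ lie in block $u$, and let $y$ lie in a block $v$ that is drawn later. By (4),
$$\Gamma_{xy}=\operatorname{Cov}(Z_x,h_v\mid U)=\tau^2\sum_{y'\in\Pi_v}\Gamma_{xy'}. \tag{5}$$
Thus $|\Gamma_{xy}|\le5M\tau^2$ for any two shares in different blocks. Distinct shares of one broadcast block obey the same bound, since their covariance is $2\tau^2$. A broadcast share has variance one. Substituting these facts into (5) and using (1) gives
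$$\bigl|\Gamma_{xy}-\tau^2\mathbf 1[x\in\Pi_v]\bigr|\le(5M\tau^2)^2\le\delta\tau^2 .$$
So $H_{xy}$ is within $\delta\tau^2$ of $\mathbb E[g_ug_v]+\tau^2\mathbf 1[x\in\Pi_v]$.

If $u$ is a broadcast node, the first term vanishes, and $x$ is adjacent to $y$ exactly when $x\in\Pi_v$. Both bounds follow in this case.

Otherwise $u,v\in[n]$, the indicator vanishes, and
$$\mathbb E[g_ug_v]=\tau^2\,\mathbb E[\sigma_u\sigma_v]\;\mathbb E[(1+\delta U_u)(1+\delta U_v)].$$
Lemma 1 gives $\mathbb E[\sigma_u\sigma_v]\ge1-4\delta$. The expression therefore lies between $(1-6\delta)\tau^2$ and $(1+3\delta)\tau^2$, whether or not $u$ and $v$ are adjacent. ∎

## Appendix D Proof of Theorem 1

**First statement.** This follows from Lemmas 1 and 2.

**Second statement.** Fix a share $r$ and write $H_{SS}=I+A$. By Lemma 3, all off-diagonal entries of $H$ are at most $2\tau^2$ in absolute value. By (1), the symmetric matrix $A$ has absolute row sums at most $2D\tau^2\le\delta/4$. Hence $C\ge1-\delta$, and $H_{SS}^{-1}$ has operator norm at most 2 on both $\ell_1$ and $\ell_\infty$. It follows that
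$$\|Q_j\|_1\le4D\tau^2\le\delta/2,\qquad\|W\|_\infty\le4\tau^2 .$$
In particular, $\alpha\ge1-\delta$.

Since $W=H_{Sr}-AW$, Lemma 3 gives $w\ge(1-8\delta)\tau^2=\Omega_\eta(1/d)$. A non-neighbor $j$ lies in a different block from $r$, so
$$|H_{jr}-Q_jH_{Sr}|\le(1+4\delta)\tau^2+\tfrac\delta2\cdot2\tau^2=(1+5\delta)\tau^2 .$$
Therefore
$$\kappa\le\frac{1+5\delta}{(1-\delta)^2(1-8\delta)}\le\frac{1+5\delta}{1-10\delta}<1+\eta .$$

**Third statement.** Given a sample of $\mathcal B$, sample the broadcast network and apply (2). This uses neither the graph nor the tables of $\mathcal B$. In the other direction, output $\chi(Z_v)$ for $v\in[n]$. Two blocks $u,v\in[n]$ are joined in $\tilde G$ exactly when $u$ and $v$ are adjacent in $G$, and then they are joined completely. All other edges of $\tilde G$ are fixed.

**Fourth statement.** Compose an estimator for either family with these maps. The result is an estimator for the other family that uses $N$ samples and has no larger error on the corresponding network. ∎

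## Appendix E Proof of Theorem 2

**Population scores.** Fix $r$ and $T\subsetneq S=S_r$. Let $V$ be $W$ minus the matrix $H_{TT}^{-1}H_{Tr}$ padded with zeros. Write $L_S(T)$ for the stack of the blocks $L_i(T)$, $i\in S$. Then
$$L_S(T)=H_{SS}V,\qquad L_j(T)=L_j(S)+Q_jL_S(T).$$
Moreover, $L_i(T)=0$ for $i\in T$, and $V_i=W_i$ for $i\in S\setminus T$.

Let $m=\max_{i\in S\setminus T}\|L_i(T)\|_F$. We have
$$Cw\sum_{i\in S\setminus T}\|W_i\|_F\le C\|V\|_F^2\le\langle V,H_{SS}V\rangle\le m\sum_{i\in S\setminus T}\|W_i\|_F,$$
so $m\ge Cw$. Every non-neighbor satisfies
$$\|L_j(T)\|_F\le b+(1-\alpha)m\le m-\Delta .$$
When $T=S$, all remaining scores are at most $b\le Cw-\Delta$.

Suppose that all scores with $T\subseteq S$ are estimated with error below $\Delta/2$. Then the algorithm adds a neighbor whenever one is missing, and it stops at $T=S$.

**Empirical scores.** Put $s=d\bar\rho$ and $\varepsilon=C\Delta/(20\bar\rho^2d)$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every entry of $\hat H-H$ is at most $\varepsilon$ in absolute value. Work on this event. For $T\subseteq S$ we have $\Lambda_{\min}(\hat H_{TT})\ge C-s\varepsilon\ge C/2$.

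Let $x_T$ stack the encodings of the nodes in $T$. Let $e$ and $e'$ be the population least squares residuals of $\mathcal E(X_r)$ and $\mathcal E(X_j)$ on $x_T$. The coefficient vector $a$ of any one coordinate satisfies $C\|a\|_2^2\le a^\top H_{TT}a\le1$. Each coordinate of $e$ or $e'$ is thus a combination of encoded coordinates whose coefficients have $\ell_1$ norm at most $\beta=1+\sqrt{s/C}$. Since $C\le1$, we have $\beta^2\le4s/C$.

Subtracting linear functions of $x_T$ does not change a Schur complement. Hence $L_j(T)=\mathbb E[e'e^\top]$ and
$$\hat L_j(T)=\hat{\mathbb E}[e'e^\top]-\hat{\mathbb E}[e'x_T^\top]\,\hat H_{TT}^{-1}\,\hat{\mathbb E}[x_Te^\top].$$
The entries of the first term are within $\beta^2\varepsilon$ of their means. The outer factors of the second term have mean zero, so their entries are at most $\beta\varepsilon$ in absolute value. The entries of that term are therefore at most $2s\beta^2\varepsilon^2/C\le\beta^2\varepsilon$ in absolute value. Consequently,
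$$\|\hat L_j(T)-L_j(T)\|_F\le2\bar\rho\beta^2\varepsilon\le8\bar\rho s\varepsilon/C<\Delta/2. \qquad ∎$$

## Appendix F Proof of Theorem 3

Put $\gamma=1-\alpha_0$. For $C_0=0$, use the law of Section 5.3 with small $p$.

For $C_0=1$, let $(A_1,A_2)$ and $(B_1,B_2)$ be independent pairs of fair signs, each pair having correlation $\gamma$. Add four conditionally independent signs $F_{ij}$, with parents $A_i,B_j$ and conditional mean $s(A_i+B_j)$. Keep the edges $A_1\to A_2$ and $B_1\to B_2$, and add either matching in (3). We let $s\to0$ with $\gamma$ fixed. By symmetry it suffices to examine $F_{ij}$ and $A_1$ under the first matching.

**Node $F_{ij}$.** Here $H_{SS}=I$, both weights equal $s$, and the leak is zero. The largest value of $\|Q_k\|_1$ is $\gamma$ once $2s\le\gamma$.

**Node $A_1$.** Here $S=\{A_2,B_1,F_{11},F_{12}\}$ and $H_{SS}=I+O(s)$. We have $\|Q_{B_2}\|_1=\gamma+O(s)$ and $\|Q_{F_{2j}}\|_1=O(s)$. With $\nu=1-\gamma^2$, consider
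$$e=A_1-\gamma A_2-s\nu(F_{11}+F_{12})+s^2\nu\bigl(2\gamma A_2+(1+\gamma)B_1\bigr).$$
For every node $X\ne F_{ij}$ we have $\mathbb E[F_{ij}X]=s\,\mathbb E[(A_i+B_j)X]$. This yields
$$\mathbb E[eA_2]=\mathbb E[eB_1]=0,\qquad \mathbb E[eF_{ij}]=O(s^3)\ \text{ for all }i,j,\qquad \mathbb E[eB_2]=-(1-\gamma)(1+\gamma)\nu s^2 .$$
The coefficients of $e$ therefore agree with those of the least squares residual up to $O(s^3)$. It follows that
$$w=(1+\gamma)\nu s^2+O(s^3),\qquad b=(1-\gamma)(1+\gamma)\nu s^2+O(s^3).$$
Thus $C\to1$, $\alpha\to\alpha_0$ and $\kappa\to1$.

**Conclusion.** In either case, fix $p$ or $s$, and then $c$, so that the required inequalities hold strictly. We have one law that factorizes over two DAGs with different skeletons. By Meek's theorem, each DAG carries faithful laws arbitrarily close to it. The inequalities persist by continuity. For a given $N$, choose these laws so close that their $N$-fold products are within total variation distance $2\eta$. The two error probabilities of any estimator then sum to at least $1-2\eta$. ∎

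## Appendix G Proof of Corollary 1

Both families consist of lifts of networks indexed by the $d$-subsets $T$ of $[n-1]$. In each network, $U_1,\dots,U_{n-1}$ are independent and $T$ is the parent set of node $n$. The table entries below are at least $1/5$ and the strengths are at least $3/5$. Theorem 1 and Lemma 2 then give the common properties. The calculations for the unlifted networks are standard.

**First family.** Let $\mathbb P(U_j=1)=1/5$ for $j<n$. Let $U_n=1$ with probability $4/5$ if all its parents equal 1, and with probability $1/2$ otherwise. Call this law $P_T$, and let $P_0$ be the law in which $U_n$ is instead an independent fair sign.

Lifting applies a fixed channel, so
$$\mathrm{KL}(\tilde P_T\,\|\,\tilde P_0)\le\mathrm{KL}(P_T\,\|\,P_0)=5^{-d}(0.8\ln1.6+0.2\ln0.4)<5^{-d-1}.$$
By Fano's inequality, the success probability for a uniformly random $T$ is at most $(N5^{-d-1}+\ln2)/\ln\binom{n-1}d$. This gives the first bound, which is trivial when $d=n-1$.

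**Second family.** Let
$$P_T(u)=2^{-n}\Bigl(1+\tfrac35\,u_n\prod_{j\in T}u_j\Bigr),$$
and let $P_0$ be uniform. Samples of $P_T$ are examples of the parity on $T$ with noise rate $1/5$, so the reduction is statement 3 of Theorem 1. For a $d$-set $T'$, the mean of $U_n\prod_{j\in T'}U_j$ is $3/5$ if $T'=T$ and zero otherwise. By Hoeffding's inequality, exhaustive search finds $T$ from $O(d\log n)$ samples.

For the query bound we use the Fourier argument of [3]. Given a query $\psi$, the function $\bar\psi(u)=\mathbb E[\psi(Z)\mid U_{[n]}=u]$ is bounded by one and does not depend on $T$. The means of $\psi$ under $\tilde P_T$ and $\tilde P_0$ differ by $3/5$ times the Fourier coefficient of $\bar\psi$ at $T\cup\{n\}$. By Parseval's identity, this difference exceeds $3\theta/5$ in absolute value for at most $\theta^{-2}$ sets $T$.

Let the oracle answer with the mean under $\tilde P_0$ whenever that answer is allowed. Fix the random choices of an algorithm that makes at most $k$ queries. For all but $k\theta^{-2}$ sets $T$, its run coincides with its run on the exact answers of $\tilde P_0$. That run is correct for at most one $T$. The average success probability is thus at most $(k\theta^{-2}+1)/\binom{n-1}d$, which gives the second bound.

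**Faithful families.** By Meek's theorem, replace each lift by a sufficiently close faithful network on the same DAG. The bounds on $C$, $\alpha$, $\kappa$, the table entries and the divergence were strict, so they persist. The bounds on weights and strengths lose at most a factor of two. For the query bound, choose the perturbation so that it changes the mean of every query by at most $2\theta/5$. Both arguments then apply unchanged. ∎
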